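# The optimal number of forward-backward-forward steps for strongly monotone inclusions with sparse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many operator evaluations a deterministic method needs to solve $0\in(A+B)x$ when $A$ is monotone and $L$-Lipschitz, $B$ is maximal and $\mu$-strongly monotone, and the solution has at most $k$ nonzero coordinates. Let $\kappa=L/\mu\ge800$ and $s=\min\{k,\kappa\}$. In the worst case over all finite dimensions, reducing a known bound on the initial error by the factor $2^{-J}$ takes
$$\Theta\Big(sJ+\sqrt{\kappa\,s\min\{s,J\}}\Big)$$
evaluations, compared with $\Theta(\kappa J)$ without sparsity. For $k\le\kappa$ the optimal asymptotic linear rate is therefore independent of the condition number. The upper bound is attained in this range by a forward-backward-forward algorithm that knows $L$, $\mu$ and $k$ and chooses each base point by solving a convex program. The algorithm also applies to noiseless compressed sensing.

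**Keywords:** Inclusion problems, forward-backward-forward method, sparsity, linear convergence, oracle complexity.

## 1 Introduction

This paper concerns the monotone inclusion problem
$$\boxed{\text{find }x^*\in\mathbb R^D\text{ such that }0\in(A+B)x^*,}\tag{1.1}$$
where $A$ is single-valued, monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone. When $B$ is $\mu$-strongly monotone, the solution is unique, and we call $\kappa=L/\mu$ the condition number.

**Example 1.1** In compressed sensing, a signal $\mathbf x$ with $k\ll D$ nonzero entries is recovered from $\mathbf y=\mathbf C\mathbf x$ by minimizing $\frac12\|\mathbf Cx-\mathbf y\|^2$ over an $\ell_1$ ball. This is (1.1) with $Ax=\mathbf C^{\top}(\mathbf Cx-\mathbf y)$ and with $B$ the normal cone of the ball. The solution is known to be sparse, but its support is unknown.

The standard method for (1.1) is the forward-backward-forward (FBF) algorithm of Tseng [2]. From a base point $d$ it computes
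$$g=(I+\psi B)^{-1}(d-\psi Ad),\qquad u=g-\psi(Ag-Ad).\tag{1.2}$$
Accelerated variants choose the next base point by inertia and relaxation [1, 3]. Tan and Qin [1] proved that their relaxed inertial variant converges R-linearly when $B$ is strongly monotone. They also observed that sparser signals are recovered better in their experiments [1, Remark 4.2]. Together, these findings raise a question.

> How fast can a strongly monotone inclusion be solved if its solution is known to be sparse?

Without sparsity, order $\kappa$ evaluations are necessary and sufficient for each halving of the error in high dimension; see [2, 5]. In sparse regression, faster convergence is usually derived from a good restricted condition number [6, 7]. Here we assume nothing further about the operators.

The closest earlier results concern Guzmán's problem [8] on Euclidean regularity over $\ell_p$ balls. It was solved for convex minimization, up to logarithmic factors, in [9, 10, 11]. Loginov et al. [12, Appendix G] treat Lipschitz monotone variational inequalities on polytopes inside an $\ell_1$ ball. They use extragradient steps as deep cuts and obtain a gap of order $N^{-2}$ after $N$ calls, up to logarithms of $N$ and $D$. Restarting such an estimate suggests a cost of about $\sqrt{k\kappa}$ for every halving of the error. We show that, for $k\le\kappa$, this is the true cost of the first halving, and that the average cost per halving then falls to order $k$.

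To state the result, consider all problems (1.1) in which $B$ is $\mu$-strongly monotone, $\|x^*\|\le r$, and $x^*$ has at most $k$ nonzero coordinates. A *method* knows $D,L,\mu,k,r$. It evaluates $A$ and the resolvents of $B$ at points chosen deterministically from the previous answers, and all other computation is free. Let $\mathcal N(k,\kappa,J)$ be the supremum over $D$ of the least number of evaluations that guarantees an output $x$ with $\|x-x^*\|\le2^{-J}r$.

**Theorem 1.2** *There are absolute constants $C_1,C_2>0$ with the following property. For all integers $k,J\ge1$ and all $\kappa\ge800$, with $s=\min\{k,\kappa\}$,*
$$C_1\Big(sJ+\sqrt{\kappa s\min\{s,J\}}\Big)\le\mathcal N(k,\kappa,J)\le C_2\Big(sJ+\sqrt{\kappa s\min\{s,J\}}\Big).$$

The formula has four regimes.

| Range | Order of $\mathcal N(k,\kappa,J)$ |
|---|---|
| $k\le\kappa$ and $J\le\min\{k,\kappa/k\}$ | $\sqrt{\kappa kJ}$ |
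| $k\le J\le\sqrt\kappa$ | $k\sqrt\kappa$ |
| $k\le\kappa$ and $J\ge\min\{\sqrt\kappa,\kappa/k\}$ | $kJ$ |
| $k\ge\kappa$ | $\kappa J$ |

In the first regime the optimal error after $N$ evaluations is $\exp(-\Theta(N^2/(k\kappa)))$, which is superlinear decay. In the third it is $\exp(-\Theta(N/k))$, whatever the condition number. Inertia and relaxation alone cannot give these gains (Corollary 3.8).

The algorithm builds on several known ideas:

- separating hyperplanes obtained from inexact proximal steps [13];
- the method of inscribed ellipsoids [14, 15];
- level methods and their accuracy certificates [16, 17];
- reweighted $\ell_1$ norms and continuation [18, 19].

The principle that a small $\ell_1$ norm limits the number of deep cuts appears in [10, 12]. Our main addition is a potential that survives changes of scale and of weights (Lemma 3.3), so that the work spent on a coordinate is not repeated at every scale. The lower bounds use resisting oracles in the manner of Nemirovsky and Yudin [4], with their maximum of affine functions replaced by a composition of reflections.

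Section 2 collects the tools. Section 3 presents the algorithm, proves the upper and lower bounds, and deduces Theorem 1.2. Section 4 returns to Example 1.1, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\mathbf 1$ for the vector of ones, and $\mathbf 1_H$ for the indicator vector of an index set $H$. Logarithms are natural unless a base is shown. An *ellipsoid* is a set $c+S\mathbb B$ with $S$ symmetric and positive definite. For positive weights $\omega$, put $\|z\|_\omega=\sum_i\omega_i|z_i|$.

**Lemma 2.1** *Let $A$ be $L$-Lipschitz, let $g,u$ be given by (1.2) with $\psi=1/L$, and put $v=L(d-u)$. Then $v\in(A+B)g$. Moreover, if $\langle v,g-z\rangle\ge4L\delta^2$ for some $\delta>0$, then $\langle v,d-y\rangle\ge0$ whenever $\|y-z\|\le2\sqrt2\,\delta$.*

*Proof* We have $v=Ag+\big(L(d-g)-Ad\big)\in Ag+Bg$. Expanding the inequality $\|u-g\|^2\le\|d-g\|^2$ gives $\langle v,d-g\rangle\ge\|v\|^2/(2L)$. Hence
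$$\langle v,d-y\rangle\ge\frac{\|v\|^2}{2L}+4L\delta^2-2\sqrt2\,\delta\|v\|\ge0.\qquad∎$$

The next lemma is a form of the basic inequality of the method of inscribed ellipsoids [14, 15]. We include a proof because we need the position of the center.

**Lemma 2.2** *Let $E,E'$ be ellipsoids such that the center of $E$ is not interior to $E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$, centered at the midpoint of the two centers, with*
$$(\operatorname{vol}E'')^2\ge\tfrac98\operatorname{vol}E\cdot\operatorname{vol}E'.$$

*Proof* After an affine map, $E'=\mathbb B$ and $E=m+S\mathbb B$ with $\|m\|\ge1$. Let $s_i$ be the eigenvalues of $S$.

If some $s_i\ge2$, take $E''=\frac m2+\frac12(I+S)\mathbb B$. The ratio of the two volume expressions is $\prod_i(1+s_i)^2/(4s_i)\ge9/8$.

Otherwise, let $h$ be the support function of $\operatorname{conv}(E\cup E')-m/2$. For a vector $w$ put $p=\langle m,w\rangle/2$. Then $h(w)+p\ge\|w\|$ and $h(w)-p\ge\|Sw\|$. Thus $h(w)\ge0$ and $h(w)^2\ge\langle Sw,w\rangle+p^2$. So we may take $E''=\frac m2+(S+mm^\top/4)^{1/2}\mathbb B$, for which the ratio is $1+\langle S^{-1}m,m\rangle/4\ge9/8$. ∎

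**Definition 2.3** Let $\ell$ be an affine function on $\mathbb R^D$ whose gradient $w$ satisfies $\|w\|\le1$. The *fold* of $\ell$ is the map on $\mathbb R^D\times\mathbb R$ given by
$$(y,\gamma)\mapsto(y-hw,\ \gamma+h),\qquad h=\frac{2(\ell(y)-\gamma)_+}{1+\|w\|^2}.$$
The last coordinate $\gamma$ is called the *carry*.

**Remark 2.4** A fold equals $2P-I$, where $P$ is the projection onto the half-space $\{\ell(y)\le\gamma\}$. It is therefore nonexpansive. The following facts are immediate.

1. It fixes $(y,\gamma)$ if $\ell(y)\le\gamma$. We then call it *inactive*.
2. The new carry is at least $\max\{\gamma,\ell(y)\}$.
3. If $\|w\|=1$, it replaces the pair $(\ell(y),\gamma)$ by its minimum and its maximum, in this order.
4. If $w$ is parallel to a coordinate axis, only that coordinate of $y$ moves, and it moves by at most the increase of the carry.

**Lemma 2.5** (Kirszbraun [20]) *Every nonexpansive map from a subset of $\mathbb R^D$ to $\mathbb R^D$ has a nonexpansive extension to $\mathbb R^D$.*

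## 3 Main results

### 3.1 Algorithm 3.1 and its complexity

The upper bound holds under conditions weaker than those of Theorem 1.2. Fix integers $k,J\ge1$.

- **(C1)** $A$ is $L$-Lipschitz continuous and $B$ is maximal monotone.
- **(C2)** There are a solution $x^*$ and $\mu>0$ such that $\langle v,g-x^*\rangle\ge\mu\|g-x^*\|^2$ whenever $v\in(A+B)g$. Moreover, $k\le\kappa:=L/\mu$.
- **(C3)** $\|x^*\|\le r$, and there is a set $K$ of at most $k$ indices with $\sum_{i\notin K}|x_i^*|\le2^{-J-6}\sqrt k\,r$.

The algorithm stores the triples $(d_n,g_n,v_n)$ of all its FBF steps. At any time they define
$$\phi(z)=\min_n\langle v_n,g_n-z\rangle,\qquad P=\{y:\langle v_n,d_n-y\rangle\ge0\text{ for all }n\}.$$
Before the first step, $\phi\equiv+\infty$ and $P=\mathbb R^D$. The function $\phi$ is concave, and $\phi(x^*)\ge0$ by (C2).

We split each variable into two nonnegative parts. Put $\Lambda(p,p')=p-p'$ for $p,p'\in\mathbb R^D$, and let
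$$\widehat P=\{y\in\mathbb R^{2D}_+:\Lambda y\in P\}.$$
Given $\delta>0$ and $\omega\in(0,1]^D$, extended by $\omega_{D+i}=\omega_i$, define the potential of an ellipsoid $E=c+S\mathbb B\subset\mathbb R_+^{2D}$ by
$$F_{\omega,\delta}(E)=\sum_{i=1}^{2D}\Big(\frac{\omega_ic_i}{\delta}-1\Big)-\log\det\frac S\delta .$$
Let $F^*_{\omega,\delta}(P)$ be its infimum over the ellipsoids contained in $\widehat P$.

Since $E\subset\mathbb R_+^{2D}$, we have $S_{ii}\le\|Se_i\|\le c_i$. Hadamard's inequality therefore gives
$$F_{\omega,\delta}(E)\ge\sum_{i=1}^{2D}\Big(\frac{\omega_ic_i}{\delta}-1-\log\frac{c_i}\delta\Big)\ge\sum_{i=1}^{2D}\log\omega_i.\tag{3.1}$$

---

**Algorithm 3.1**

**Initialization:** Set $\omega=\mathbf 1$ and $j=0$. Put $t_j=2^{-j}r/\sqrt k$ for $0\le j\le J+6$.

*Step 1 (start of stage $j$).* Set $t=t_j$ and $N=k$.

*Step 2 (a round).* Put $R=tN^2/\kappa$ and $\delta=tN/(2\kappa)$. While there is a point $z$ with
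$$\|z\|_\omega\le2R\quad\text{and}\quad\phi(z)\ge\mu tR,\tag{3.2}$$
do the following.

- Choose an ellipsoid $E=c+S\mathbb B\subset\widehat P$ with $F_{\omega,\delta}(E)\le F^*_{\omega,\delta}(P)+1/100$.
- Put $d=\Lambda c$ and compute (1.2) with $\psi=1/L$.
- Store $(d,g,v)$, where $v=L(d-u)$.

*Step 3.* If no $z$ satisfies $\|z\|_\omega\le R$ and $\phi(z)\ge0$, double $N$ and return to Step 2.

*Step 4.* Find numbers $\alpha_n\ge0$ with sum one such that
$$\sum_n\alpha_n\langle v_n,g_n\rangle\le\mu tR,\qquad\Big|\sum_n\alpha_nv_{n,i}\Big|\le\mu t\,\omega_i\quad(1\le i\le D).\tag{3.3}$$
Put $x_j=\sum_n\alpha_ng_n$. If $j=J+6$, output $x_j$ and stop.

*Step 5.* Let $Q_j=\{i:|x_{j,i}|>80t_j\}$. Replace $\omega_i$ by $\omega_i/8$ for $i\in Q_j$, and by $1$ for $i\notin Q_j$. Set $j:=j+1$ and go to Step 1.

---

**Remark 3.1** The tests in Steps 2 and 3 and the system (3.3) are linear programs. The choice of $E$ is a convex program in $(c,S)$, with a log-determinant objective and second-order cone constraints. These programs are much more expensive than an inertial extrapolation, but they do not evaluate $A$ or $B$.

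**Lemma 3.2** *Suppose that (C1) holds and that $z$ satisfies (3.2). Put $\hat z=(z_+,z_-)\in\mathbb R^{2D}_+$. Then*
$$E_\rho:=\hat z+\rho\mathbf 1+\rho\mathbb B\subset\widehat P\qquad(0<\rho\le2\delta),$$
*and $F^*_{\omega,\delta}(P)\le4N$. Every FBF step that is followed by another one in the same round increases $F^*_{\omega,\delta}(P)$ by at least $1/10$. In particular, every round is finite.*

*Proof* The set $E_\rho$ lies in the nonnegative orthant, and $\Lambda E_\rho=z+\sqrt2\rho\,\mathbb B$. Since $\mu tR=4L\delta^2$, Lemma 2.1 gives $E_\rho\subset\widehat P$. Moreover,
$$F_{\omega,\delta}(E_\delta)\le\|z\|_\omega/\delta\le2R/\delta=4N.$$

Consider a step made with the ellipsoid $E$, and let $F^*$ be the infimum before that step. If another step follows, then $\phi$ takes a positive value, so $v\ne0$. Every ellipsoid $E'$ in the new set $\widehat P$ then lies in a half-space whose boundary contains the center of $E$. The ellipsoid $E''$ of Lemma 2.2 lies in the old set $\widehat P$. The potential is an affine function of the center minus the logarithm of the volume, so
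$$F^*\le F_{\omega,\delta}(E'')\le\tfrac12\big(F^*+\tfrac1{100}+F_{\omega,\delta}(E')\big)-\tfrac12\log\tfrac98 .$$
Thus $F_{\omega,\delta}(E')\ge F^*+1/10$. The last assertion follows from (3.1) and the bound $4N$. ∎

The next lemma shows that little potential is lost when the parameters change. The loss does not depend on $D$, although all $2D$ coordinates are rescaled.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, let $\delta'>0$ and $\omega'\in(0,1]^D$. Put*
$$X=\{i\le2D:\omega_i'<1\},\qquad q=|X|,\qquad\theta=\tfrac12\min\Big\{1,\ \frac{\delta'}\delta,\ \min_i\frac{\omega_i'}{\omega_i}\Big\}.$$
*Then*
$$F^*_{\omega,\delta}(P)\le F^*_{\omega',\delta'}(P)+4N+q\Big(1+\log\frac1\theta\Big).$$

*Proof* Let $E'=c'+S'\mathbb B\subset\widehat P$. Put $\beta=\theta\delta/\delta'\le1/2$ and $\rho=(1-\theta)\delta/(1-\beta)\le2\delta$. By convexity, $\widehat P$ contains $\beta E'+(1-\beta)E_\rho$. This set contains the ellipsoid $E=c+S\mathbb B$ given by
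$$\frac c\delta=\theta y+(1-\theta)\mathbf 1+(1-\beta)\frac{\hat z}\delta,\qquad\frac S\delta=\theta\frac{S'}{\delta'}+(1-\theta)I,\qquad\text{where }y=\frac{c'}{\delta'}.$$
Since $y\ge0$, $\omega_i\le1$ and $\theta\omega_i\le\omega_i'$, we have
$$\sum_i\Big(\frac{\omega_ic_i}\delta-1\Big)\le4N+\sum_{i\in X}\omega_i'y_i+\theta\sum_{i\notin X}(y_i-1).\tag{3.4}$$

Let $s_1\ge\dots\ge s_{2D}$ be the eigenvalues of $S'/\delta'$. Use $\theta s+1-\theta\ge\theta s$ for the first $q$ of them, and $\theta s+1-\theta\ge s^\theta$ for the others. This gives
$$\log\det\frac S\delta\ge q\log\theta+\sum_{i\le q}\log s_i+\theta\sum_{i>q}\log s_i.\tag{3.5}$$

Put
$$\Xi=\sum_{i\notin X}(y_i-1)-\sum_{i>q}\log s_i.$$
By Cauchy interlacing, $\prod_{i>q}s_i$ is at most the principal minor of $S'/\delta'$ on the complement of $X$. By Hadamard's inequality, this minor is at most $\prod_{i\notin X}y_i$. Hence $\Xi\ge0$, and so $\theta\,\Xi\le\Xi$. Finally,
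$$F_{\omega',\delta'}(E')=\sum_{i\in X}\omega_i'y_i-q-\sum_{i\le q}\log s_i+\Xi .$$
Subtracting (3.5) from (3.4) therefore yields
$$F_{\omega,\delta}(E)\le F_{\omega',\delta'}(E')+4N+q\big(1+\log(1/\theta)\big).$$
Take the infimum over $E'$. ∎

Let $N_j$ be the last value of $N$ in stage $j$. With $\omega$ denoting the weights used in that stage, put
$$a_j=\|x^*\|_\omega/t_j.$$

**Lemma 3.4** *Suppose that (C1) and (C2) hold. Then every stage ends, the system (3.3) is solvable, and*
$$N_j\le\max\{k,\,2\sqrt{\kappa a_j}\},\qquad\|x_j-x^*\|^2\le t_j^2\Big(\frac{k^2}\kappa+5a_j\Big).\tag{3.6}$$

*Proof* If $R\ge\|x^*\|_\omega$, then $z=x^*$ passes the test in Step 3. So $N$ is doubled only when $N^2<\kappa a_j$. This proves that the stage ends and gives the first inequality in (3.6). The last value of $R$ satisfies $R\le t_j(k^2/\kappa+4a_j)$.

At Step 4 there is a point $z_0$ with $\|z_0\|_\omega\le R$ and $\phi(z_0)\ge0$, and no point satisfies (3.2). We claim that
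$$\phi(z)\le\mu t\,(R+\|z\|_\omega)\qquad\text{for all }z.\tag{3.7}$$
This is clear if $\|z\|_\omega\le R$. Otherwise put $\lambda=R/\|z\|_\omega$. The point $(1-\lambda)z_0+\lambda z$ has weighted norm at most $2R$. By concavity, $\lambda\phi(z)<\mu tR$, which proves (3.7).

Linear programming duality, applied to the maximization of $\phi(z)-\mu t\|z\|_\omega$, now gives weights satisfying (3.3). For any such weights, (C2) and Jensen's inequality yield
$$\mu\|x_j-x^*\|^2\le\sum_n\alpha_n\langle v_n,g_n-x^*\rangle\le\mu t_j\big(R+\|x^*\|_\omega\big).$$
This is the second inequality in (3.6). ∎

**Lemma 3.5** *Suppose that (C1)–(C3) hold. Then $\|x_j-x^*\|\le2^{6-j}r$ and $|Q_j|\le4k$ at every stage, and*
$$\sum_{j=0}^{J+6}N_j=O\Big(kJ+\sqrt{\kappa k\min\{k,J\}}\Big).$$

*Proof* Put $e=x_j-x^*$, and define
$$b_{ij}=\begin{cases}|x_i^*|/t_j,&\text{if }|x_i^*|\le160t_j,\\0,&\text{otherwise,}\end{cases}\qquad b_j=\sum_ib_{ij}.$$
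If $i\notin Q_j$ and $|x_i^*|>160t_j$, then $|e_i|\ge|x_i^*|/2>80t_j$. Hence $|x_i^*|\le e_i^2/(40t_j)$. By Step 5 and (3.6), the new weighted norm of $x^*$ is at most
$$\frac{t_ja_j}8+t_jb_j+\frac{\|e\|^2}{40t_j}\le t_j\Big(\frac{a_j}4+b_j+\frac{k^2}{40\kappa}\Big).$$
Since $t_{j+1}=t_j/2$, we obtain
$$a_{j+1}\le\frac{a_j}2+2b_j+\frac{k^2}{20\kappa}.\tag{3.8}$$

Condition (C3) says that $\sum_{i\notin K}|x_i^*|\le kt_{J+6}$. Thus $a_0\le2k$ and $b_j\le161k$. As $k\le\kappa$, induction in (3.8) gives $a_j\le645k$. By (3.6),
$$\|e\|^2\le3226\,k\,t_j^2\le(2^{6-j}r)^2.$$
An index in $Q_j\setminus K$ satisfies $|x_i^*|>40t_j$ or $|e_i|>40t_j$. Therefore
$$|Q_j|\le k+\frac k{40}+\frac{3226k}{1600}\le4k.$$

For fixed $i$, the nonzero numbers $b_{ij}$ form a geometric progression with ratio $2$, bounded by $160$. Hence $\sum_jb_{ij}\le320$ and $\sum_j\sqrt{b_{ij}}\le44$. Subadditivity of the square root and the Cauchy–Schwarz inequality give, respectively, the two bounds in
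$$\sum_j\Big(\sum_{i\in K}b_{ij}\Big)^{1/2}\le\min\Big\{44k,\ \sqrt{320k(J+7)}\Big\}.$$
For the remaining indices,
$$\sum_j\Big(\sum_{i\notin K}b_{ij}\Big)^{1/2}\le\sum_j\big(kt_{J+6}/t_j\big)^{1/2}\le4\sqrt k.$$
Thus $\sum_j\sqrt{b_j}=O(\sqrt{k\min\{k,J\}})$.

Taking square roots in (3.8) and summing, we find
$$\big(1-2^{-1/2}\big)\sum_j\sqrt{a_j}\le\sqrt{2k}+\sqrt2\sum_j\sqrt{b_j}+\frac{(J+6)k}{\sqrt{20\kappa}}.$$
The bound on $\sum_jN_j$ now follows from (3.6). ∎

**Theorem 3.6** (Upper bound) *Suppose that (C1)–(C3) hold. Then Algorithm 3.1 outputs a point $x$ with $\|x-x^*\|\le2^{-J}r$ after*
$$O\Big(kJ+\sqrt{\kappa k\min\{k,J\}}\Big)$$
*FBF steps. The implied constant is absolute.*

*Proof* The error bound is contained in Lemma 3.5. Let $M$ be the number of FBF steps, and put $\Sigma=\sum_jN_j$. It suffices to show that $M=O(\Sigma)$.

Let $F_n$ be the value of $F^*_{\omega,\delta}(P)$ just before step $n$, computed with the parameters of that step. The first step is made with $\omega=\mathbf 1$, so $F_1\ge0$ by (3.1). Lemma 3.2 gives $F_M\le4\Sigma$. It also gives $F_{n+1}\ge F_n+1/10$ when steps $n$ and $n+1$ belong to the same round.

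Suppose instead that they belong to different rounds, with parameters $(\omega,\delta,N)$ and $(\omega',\delta',N')$. Apply Lemma 3.3 to the set $P$ as it stands just before step $n$. Here $q\le8k$ by Lemma 3.5, and adding a constraint can only increase $F^*_{\omega',\delta'}(P)$. Since $k\le N$ and $8(1+\log2)\le14$, we get
$$F_n-F_{n+1}\le18N+8k\Big(\log_+\frac\delta{\delta'}+\max_i\log_+\frac{\omega_i}{\omega_i'}\Big).\tag{3.9}$$

We sum (3.9) over all such $n$. Each round contributes its term $18N$ at most once, and the values of $N$ in stage $j$ add up to at most $2N_j$. Within a stage, $\omega$ is constant and $\delta$ increases. At the end of stage $j$, the scale $\delta$ is divided by $2N_j/k$, and each weight is divided by at most $8$. Each such transition lies between at most one pair of consecutive steps. The total loss is therefore at most
$$36\Sigma+8k\sum_j\log\frac{16N_j}k\le60\Sigma.$$

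There are at most $\Sigma$ rounds. Consequently,
$$\frac{M-\Sigma}{10}-60\Sigma\le F_M-F_1\le4\Sigma,$$
which gives $M\le641\Sigma$. ∎

### 3.2 Matching lower bounds

**Theorem 3.7** (Lower bounds) *Let $\kappa\ge800k$, and put $n=\min\{k,J\}$. Consider a deterministic method that guarantees $\|x-x^*\|\le2^{-J}r$ for all problems in $\mathbb R^D$ in which $A$ is monotone and $L$-Lipschitz, $B=\mu I$, $\|x^*\|\le r$, and $x^*$ has at most $k$ nonzero coordinates.*

(i) *If $D\ge\sqrt{\kappa kn}$, it needs at least $\sqrt{\kappa kn}/40$ evaluations of $A$ in the worst case.*

(ii) *If $D\ge k$ and $J\ge10$, it needs more than $kJ/18$ evaluations of $A$ in the worst case.*

In both proofs we take $A=\frac L2(I-U)$ with $U$ nonexpansive. Such an operator is monotone and $L$-Lipschitz. With $\nu=2/\kappa$, problem (1.1) becomes
$$Ux^*=(1+\nu)x^*.\tag{3.10}$$
Resolvents of $B$ carry no information, so we only have to answer queries to $U$. Unused coordinates are handled by setting the corresponding components of $U$ equal to zero.

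*Proof of Theorem 3.7(i)* Put
$$l=\lfloor k/n\rfloor,\qquad b=\big\lfloor\sqrt{l\kappa/50}\big\rfloor,\qquad M=n(b-2l).$$
Then $b\ge4l$ and $nl\ge k/2$. Hence $nb\le D$ and $M\ge nb/2\ge\sqrt{\kappa kn}/40$.

We use $n$ blocks of $b$ coordinates each. Block $p$ has amplitude $\eta_p=2^{1-p}\eta_1$, where $\frac43l\eta_1^2=r^2$. Let $\Delta$ be the set of nonnegative vectors whose coordinates in block $p$ sum to $l\eta_p$, for every $p$.

*The operators.* An instance is specified by the following data:

- a list $i_1,\dots,i_M$ of distinct indices, with $b-2l$ of them in each block;
- for each $p$, a subset $I_p$ of size $l$ of the set $H_p$ of the $2l$ unlisted indices of block $p$.

Put $\xi_p=(1+\nu)\eta_p+\sum_{p'\ge p}\eta_{p'}\le4\eta_p$, and define the closed convex sets
$$\mathcal K_p=\big\{(y,\gamma):\gamma\ge\sqrt\nu\,\|y_{H_p}-\xi_p\mathbf 1_{I_p}\|\big\}.$$
To compute $Ux$, start from $(P_\Delta x,0)$, where $P_\Delta$ is the projection onto $\Delta$. Apply the folds of the coordinate functions $y_{i_1},\dots,y_{i_M}$ in this order. Then project successively onto $\mathcal K_n,\dots,\mathcal K_1$, and discard the carry. The map $U$ is nonexpansive. None of the folds or projections onto $\mathcal K_p$ decreases the carry.

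*The solution.* We claim that $x^*=\sum_p\eta_p\mathbf 1_{I_p}$ satisfies (3.10). It belongs to $\Delta$, and all folds are inactive at $(x^*,0)$.

Put $\gamma_p=\sqrt{\nu l}\sum_{p'\ge p}\eta_{p'}$, with $\gamma_{n+1}=0$. In the variables $(y_{H_p},\gamma)$, the point $((1+\nu)\eta_p\mathbf 1_{I_p},\gamma_p)$ lies on the boundary of $\mathcal K_p$. Its difference from $(\eta_p\mathbf 1_{I_p},\gamma_{p+1})$ is
$$\sqrt{\nu l}\,\eta_p\,\big(\sqrt{\nu/l}\;\mathbf 1_{I_p},\ 1\big),$$
which is an inward normal at that boundary point. So the first point is the projection of the second. Downward induction on $p$ proves the claim. Moreover, $x^*$ has $nl\le k$ nonzero coordinates, and $\|x^*\|\le r$.

*The resisting oracle.* Call a block *open* if fewer than $b-2l$ of its indices have been listed. At a query $x$, put $y=P_\Delta x$. Among the unlisted indices of open blocks, append to the list one with the largest $y_i$. If this closes a block, fix its set $I_p$ arbitrarily.

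We show that $Ux$ does not depend on later choices. After the folds listed so far, the carry $\gamma$ is at least $y_i$ for every index $i$ of every open block. All later folds are therefore inactive. If block $p$ is open, we also have $\gamma\ge l\eta_p/b$. Thus, for every possible choice of $H_p$ and $I_p$,
$$\sqrt\nu\,\|y_{H_p}-\xi_p\mathbf 1_{I_p}\|\le\sqrt\nu\big(\sqrt{2l}\,\gamma+4\eta_p\sqrt l\big)\le\frac{5b\sqrt\nu}{\sqrt l}\,\gamma\le\gamma .$$
The projection onto $\mathcal K_p$ consequently leaves the point unchanged. The remaining operations involve only data that are already fixed.

After fewer than $M$ queries, some block $p$ is still open. Complete the instance in two ways, with disjoint sets $I_p$ and all other data equal. The two instances give the same answers, and their solutions are at distance $\eta_p\sqrt{2l}$. For one of them the error is at least
$$\eta_n\sqrt{l/2}=2^{1-n}\sqrt{3/8}\;r>2^{-J}r.\qquad∎$$

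The preceding proof spends new coordinates at every scale. Part (ii) must reuse the same $k$ coordinates. We do this by inserting a small copy of the construction around its own solution.

*Proof of Theorem 3.7(ii)* We work in $\mathbb R^k$.

*Two model maps.* Starting from $(y,0)$, apply the $2k$ folds of the functions $\pm y_i-3$ in a fixed order. Denote the result by $(Wy,\gamma_0(y))$. By Remark 2.4,
$$\gamma_0(y)=(\|y\|_\infty-3)_+,\qquad\|Wy\|_\infty\le\|y\|_\infty,\qquad\|Wy-y\|_1\le\gamma_0(y).$$

Given signs $\sigma\in\{\pm1\}^k$ and an ordering of the coordinates, continue with the folds of $(\sigma_iy_i+1)/2$ in that order. Denote the result by $(Gy,\gamma(y))$. The map $y\mapsto(Gy,\gamma(y))$ is nonexpansive and has the following properties.

- (a) $\gamma(y)\ge\|y\|_\infty-3$ and $\|Gy-y\|_1\le\gamma(y)$.
- (b) If $\|y\|_\infty\ge7$, then $Gy=Wy$, because $\gamma_0(y)\ge(\|y\|_\infty+1)/2$.
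- (c) If $\|y+2\sigma\|_\infty\le1$, then $Gy=y$ and $\gamma(y)=0$.

For a center $z$ and a scale $a>0$, write
$$Z(z,a)=\{x:\|x-z\|_\infty\le7a\},\qquad W_{z,a}(x)=(1+\nu)z+aW\big((x-z)/a\big),$$
and define $G_{z,a}$ in the same way.

*The invariant.* We divide the queries into phases of $k$ queries each. At the start of each phase we maintain a center $z$, a scale $a$ and a nonexpansive map $U$ on $\mathbb R^k$ such that:

- $U$ agrees with all previous answers;
- $U=W_{z,a}$ on $Z=Z(z,a)$;
- no previous query lies in $Z$.

Since $W0=0$, the solution of (3.10) for this map is $z$. Initially we take $z=0$, $a=a_1$ and $U=W_{0,a_1}$.

*One phase.* At a query $x$, put $y=(x-z)/a$. Among the coordinates not yet used in this phase, choose one that maximizes $|(Wy)_i|$. Put it next in the ordering, and choose $\sigma_i$ so that $\sigma_i(Wy)_i\ge0$.

After this fold the carry is at least $(|(Wy)_i|+1)/2$. All later folds are therefore inactive, whatever their signs. Hence $Gy$ is already determined, and $\gamma(y)\ge1/2$. Answer $G_{z,a}(x)$ if $x\in Z$, and $Ux$ otherwise.

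After $k$ queries, $G$ is fixed. Let $\widetilde U$ equal $G_{z,a}$ on $Z$ and $U$ elsewhere. By (b), the two maps agree on $\partial Z$. Splitting segments at $\partial Z$ shows that $\widetilde U$ is nonexpansive. It agrees with all answers given so far. The open set
$$O=\{z+ay:\gamma(y)<1/2\}$$
lies in $Z$ by (a), and it contains no query.

*Restoring the invariant.* Put $z'=z-2a\sigma$, $a'=2^{-9}a$ and $Z'=Z(z',a')$. By (c), $Z'\subset O$. We claim that the map equal to $\widetilde U$ outside $O$ and to $W_{z',a'}$ on $Z'$ is nonexpansive on the union of these two sets.

Every segment from $Z'$ to the complement of $O$ meets $\partial O$. By the triangle inequality, it suffices to compare a point $z+ay\in Z'$ with a point $z+ay'\in\partial O$. Put $y''=2^9(y+2\sigma)$, so that $\|y''\|_\infty\le7$. Then
$$W_{z',a'}(z+ay)=(1+\nu)z+a(y+e),\qquad e=-2\nu\sigma+2^{-9}(Wy''-y''),$$
and
$$\|e\|_1\le\frac{4k}\kappa+\frac1{128}<\frac1{60}.$$

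We have $\gamma(y')=1/2$, while $Gy=y$ and $\gamma(y)=0$. Nonexpansiveness of $(G,\gamma)$ gives
$$\|Gy'-y\|^2\le\|y'-y\|^2-\tfrac14.$$
By (a), $\|Gy'\|_\infty\le4$. Since $\|y\|_\infty\le3$, it follows that $\|Gy'-y\|_\infty\le7$. Therefore
$$\|Gy'-y-e\|^2\le\|y'-y\|^2-\tfrac14+14\|e\|_1+\|e\|_1^2\le\|y'-y\|^2 .$$
This proves the claim. Lemma 2.5 extends the map to $\mathbb R^k$, and the invariant holds for $(z',a')$.

*Conclusion.* Choose $a_1$ so that $2a_1\sqrt k=(1-2^{-9})r$. Then every center has norm at most $r$. Put $m=\lfloor(J-1)/9\rfloor$, so that $m\ge J/18$.

Suppose that the method makes at most $km$ queries. Adding dummy queries if necessary, complete $m$ phases. Then perform one more phase without queries, once with $\sigma=\mathbf 1$ and once with $\sigma=-\mathbf 1$. Both resulting maps agree with all answers. Their solutions are at distance $4\cdot2^{-9m}a_1\sqrt k$. For one of them the error is at least
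$$(1-2^{-9})\,2^{-9m}r>2^{-J}r.\qquad∎$$

### 3.3 Proof of Theorem 1.2 and a consequence

*Proof of Theorem 1.2* If $k\le\kappa$, then (C1)–(C3) hold, and the upper bound is Theorem 3.6. Each FBF step uses three evaluations.

If $k>\kappa$, iterate $d\mapsto u$ from the origin with $\psi=1/(2L)$. Since $(d-u)/\psi\in(A+B)g$, the usual estimate [2] gives
$$\begin{aligned}\|u-x^*\|^2&=\|d-x^*\|^2-\|d-g\|^2+\|u-g\|^2-2\langle d-u,g-x^*\rangle\\&\le\|d-x^*\|^2-\tfrac34\|d-g\|^2-\tfrac1\kappa\|g-x^*\|^2\\&\le\big(1-\tfrac1{2\kappa}\big)\|d-x^*\|^2 .\end{aligned}$$
So $O(\kappa J)$ steps suffice.

For the lower bound, put $k'=\min\{k,\lfloor\kappa/800\rfloor\}$. Then $k'\ge s/1600$ and $\mathcal N(k,\kappa,J)\ge\mathcal N(k',\kappa,J)$. Theorem 3.7(i) gives the square-root term. Theorem 3.7(ii) gives $\mathcal N(k',\kappa,J)\ge k'J/18$ for $J\ge10$. For $J\le9$ this last inequality follows from part (i), because $\sqrt{\kappa k'}/40\ge k'/2$. ∎

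Call a method *orthogonally invariant* if conjugating $A$ and $B$ by an orthogonal matrix multiplies its output by that matrix and does not change its number of evaluations. The relaxed inertial algorithms in [1, 3], started at the origin and run for a prescribed number of steps, have this property.

**Corollary 3.8** *Let $\kappa\ge800$, $J\ge10$ and $D\ge\kappa/800$. A deterministic orthogonally invariant method needs $\Omega(\kappa J)$ evaluations to guarantee the error $2^{-J}r$, even when $k=1$. Algorithm 3.1 needs $O(\sqrt\kappa+J)$ evaluations in this case.*

*Proof* Any solution can be rotated onto a coordinate axis. So an invariant method that succeeds for $k=1$ succeeds for all solutions of norm at most $r$. Apply Theorem 3.7(ii) with sparsity $\lfloor\kappa/800\rfloor$. The second assertion is Theorem 3.6 with $k=1$. ∎

## 4 An application to signal recovery

The operator in Example 1.1 is not strongly monotone, but Condition (C2) still covers it.

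**Example 4.1** Let $\|\mathbf C\|\le1$, as is the case when $\mathbf C$ has orthonormal rows. Let $\mathbf y=\mathbf C\mathbf x$, where $\mathbf x$ has at most $k$ nonzero entries and $\|\mathbf x\|\le r$. Put $\Omega=\{x:\|x\|_1\le\|\mathbf x\|_1\}$, and suppose that $\mathbf x$ is the only point of $\Omega$ with these measurements.

The cone generated by $\Omega-\mathbf x$ is polyhedral and meets $\ker\mathbf C$ only at the origin. Hence there is $\mu\in(0,1/k]$ such that
$$\|\mathbf C(g-\mathbf x)\|^2\ge\mu\|g-\mathbf x\|^2\qquad\text{for all }g\in\Omega.$$
Take $Ax=\mathbf C^\top(\mathbf Cx-\mathbf y)$, and let $B$ be the normal cone of $\Omega$. For $v\in(A+B)g$ we have
$$\langle v,g-\mathbf x\rangle\ge\|\mathbf C(g-\mathbf x)\|^2.$$
So (C1)–(C3) hold with $L=1$. Given such a $\mu$, Algorithm 3.1 recovers $\mathbf x$ to accuracy $2^{-J}r$ with
$$O\Big(kJ+\sqrt{k\min\{k,J\}/\mu}\Big)$$
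projections onto $\Omega$ and products with $\mathbf C$ and $\mathbf C^\top$.

**Remark 4.2** The constant $\mu$ is small when the measurements barely determine the signal. In the bound above it contributes at most the additive term $k/\sqrt\mu$, however high the accuracy. We do not claim that the bound is optimal for this linear problem, since the operators in Theorem 3.7 are nonlinear.

## 5 Conclusions

For $\kappa\ge800$, Theorem 1.2 gives the deterministic evaluation complexity of strongly monotone inclusions with sparse solutions, up to absolute constants and simultaneously in the sparsity, the condition number and the accuracy. When $k\le\kappa$, poor conditioning costs at most $O(k\sqrt\kappa)$ evaluations in total, and each halving of the error costs a further $O(k)$.

The result counts evaluations only. The constants are large, and Algorithm 3.1 solves a convex program at each step. It remains open whether the same bound can be reached with cheap iterations, whether it can be reached without knowing $\mu$ and $k$, and whether randomization can improve it.
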